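\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\bitsize}{\mathfrak{b}}
\newcommand{\PL}{\mathsf{PL}}
\newcommand{\GapL}{\mathsf{GapL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\ran}{ran}
\newcommand{\probbox}[1]{\par\smallskip\noindent\fbox{\parbox{\dimexpr\linewidth-2\fboxsep-2\fboxrule}{#1}}\par\smallskip}

\title{Trajectory boundedness of LTI systems and of triangularizable switched systems is PL-complete}
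\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berger and Jungers showed that one can decide in polynomial time whether a linear time-invariant (LTI) system with rational coefficients has bounded trajectories.
We strengthen this theorem in two ways, in both continuous and discrete time.
First, the problem is complete for probabilistic logarithmic space (PL), and hence has parallel algorithms of depth $O(\log^2)$ in the input size.
Second, the same upper bound holds for systems that switch arbitrarily among any number of rational modes, provided that the modes are simultaneously triangularizable over $\C$, or preserve volume, or (in continuous time) generate a Lie algebra with compact Levi factor.
The structure is promised, but no triangularizing basis is given.
The proof shows that, for these systems, boundedness in the worst case is determined by the individual modes and by mean-square boundedness under random switching within polynomially many sets of modes.
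\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec-intro}

We study the cost of deciding whether all trajectories of a linear system with rational coefficients remain bounded.
For Linear Time Invariant (LTI) systems, Berger and Jungers \cite{BJ} gave an algorithm that is polynomial in the bit size of the input.
We improve their theorem in two directions; see Theorems~\ref{thm-cont} and~\ref{thm-disc} in Section~\ref{sec-results}.
We identify the complexity class of the problem, which is $\PL$, and we extend the upper bound from one matrix to a large class of switched systems.

Boundedness is the relevant notion of stability for systems that conserve some quantities and dissipate others.
For switched systems in discrete time it is undecidable \cite{BT}, so some structure has to be assumed.
The classical assumption is that the modes have a common triangular form, as happens when they commute or generate a solvable Lie algebra.
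Under this assumption, and more generally for Lie algebras with compact Levi factor, a continuous-time switched system is exponentially stable as soon as each of its modes is \cite{LHM,AL}.

Boundedness does not behave so simply, as two standard types of example show in discrete time.
First, testing modes, or even all their products, one at a time is not enough.
Let $R$ be the plane rotation by $\theta=\arccos(3/5)$, an irrational multiple of $\pi$, and consider the triangularizable pair
\[
\begin{bmatrix}R&0\\0&1\end{bmatrix},\qquad
\begin{bmatrix}R&e_1\\0&1\end{bmatrix}.
\]
A product of length $j\geq1$ has three distinct eigenvalues of modulus one, so its powers are bounded.
Yet the upper right block of a product can be any sum $\sum_l\epsilon_lR^le_1$ with $\epsilon_l\in\{0,1\}$.
These sums are unbounded: take $\epsilon_l=1$ when $\cos l\theta>0$.
Second, quadratic Lyapunov functions are not enough.
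The projectors $\left[\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right]$ form a finite semigroup.
They have the same range, so they cannot both be nonexpansive for one Euclidean norm.

\emph{Objectives and methodology.}
We replace the worst switching signal by a random one.
Random switching among all modes can hide an instability, because a strongly contracting mode can compensate for it.
We prove that nothing is hidden if one switches within the right sets of modes, namely the sets of modes that are lossless on two given diagonal blocks (Theorem~\ref{thm-criterion}).
This leads to a procedure in three steps:
\begin{enumerate}
\item test each mode separately;
\item list the relevant sets of modes, without computing a triangular form or any eigenvalue;
\item test the second moments of random switching within each listed set.
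\end{enumerate}
Each step consists of sign tests on determinants that can be made in parallel.
No Routh--Hurwitz sequence and no minimal polynomial is needed.

\emph{Comparison with the literature.}
For one matrix, Hoang and Thierauf proved that asymptotic stability and the computation of the inertia are complete for $\PL$ \cite{HT02,HT05}.
The inertia does not determine boundedness, which depends on Jordan blocks as well.
Still, the one-mode case of our theorems is a modest step from their work, and the main contribution here is the case of several modes.

For several modes, Chitour, Mason and Sigalotti \cite{CMS} showed that marginal instability requires a ``resonance'' between two diagonal blocks.
Protasov and Jungers \cite{PJ} showed that resonance is not sufficient, and gave a criterion for blocks that have dominant products.
Morris \cite{Mor} gave an algebraic criterion in dimension two.
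Polynomial-time algorithms are known for nonnegative integer matrices \cite{JPB}, for a class of nonnegative weighted automata \cite{CLMPW}, and for the finiteness of rational matrix groups \cite{BBR}.
We know of no published procedure that decides boundedness for triangularizable systems with signed entries in arbitrary dimension.
Theorem~\ref{thm-criterion} can be read as a necessary and sufficient form of the resonance condition for the systems that we treat.

Several of our tools are borrowed.
Testing stability through a Kronecker sum is classical \cite{Ful}.
Averages of Kronecker squares are standard for Markov jump systems \cite{CFM} and for the joint spectral radius \cite{BN}, and averaging of quadratic forms is used in \cite{BBR}.
Lemma~\ref{lem-split} is a known fact on quantum channels (see, e.g., \cite{BaN}).
Lemma~\ref{lem-volume} is close to results on semigroups with constant spectral radius \cite{PV}.
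Step~2 uses hashing modulo a small prime \cite{FKS}.
Classical statements are labeled ``Folk''.

\emph{Outline.}
Section~\ref{sec-results} states the problems and the results.
Section~\ref{sec-prelim} recalls facts on $\PL$ and introduces the sign test used throughout.
Section~\ref{sec-cont} proves the continuous-time theorem, and Section~\ref{sec-disc} adapts the proof to discrete time.
Auxiliary proofs are in the Appendix.

\emph{Notation.}
We write $[m]=\{1,\ldots,m\}$, $X^*$ for the conjugate transpose, $\otimes$ for the Kronecker product and $\adj$ for the adjugate.
The norm $\|\cdot\|$ is the Euclidean norm or the operator norm that it induces.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem statement and main results}\label{sec-results}

The input is a family $\calA=(A_1,\ldots,A_m)$ of \emph{modes} $A_k\in\Q^{n\times n}$, with numerators and denominators in binary.
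Both $m$ and $n$ are part of the input, whose length is denoted by $\bitsize(\calA)$.
In continuous time, $t$ ranges over $\R_{\geq0}$ and $\Phi_k(t)=e^{A_kt}$.
In discrete time, $t$ ranges over $\Z_{\geq0}$ and $\Phi_k(t)=A_k^t$.

\begin{definition}[Bounded family]
A \emph{word} is a finite sequence $w=(k_1,t_1)\cdots(k_j,t_j)$ of modes and durations.
It is \emph{over} $T\subseteq[m]$ if all $k_l$ belong to $T$.
Its transition matrix is $\Phi(w)=\Phi_{k_1}(t_1)\cdots\Phi_{k_j}(t_j)$, which is $I$ for the empty word.
The family is \emph{bounded} if $\sup_w\|\Phi(w)\|<\infty$.
The mode $k$ is \emph{bounded} if $\sup_t\|\Phi_k(t)\|<\infty$.
\end{definition}

Our structural assumption is the following.

\begin{definition}[Tame family]\label{def-tame}
The family is \emph{tame} if, in some basis of $\C^n$, all modes are block upper triangular with the same $r$ diagonal blocks, and each block $p\in[r]$ carries a norm $|\cdot|_p$ with the following property.
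For every mode $k$, the $p$th diagonal block $\Phi^{(p)}_k(t)$ of $\Phi_k(t)$ is
\begin{itemize}
\item \emph{lossless:} an isometry of $|\cdot|_p$ for all $t$; or
\item \emph{contracting:} of operator norm at most $\rho^t$ for all $t$, for some $\rho\in(0,1)$; or
\item unbounded as a function of $t$.
\end{itemize}
\end{definition}

The same mode can be lossless on one block and contracting on another.
The basis and the norms need not be rational, and they are not part of the input.
Every family with $m=1$ is tame; Proposition~\ref{pro-examples} below gives further examples.

We start with continuous time.

\probbox{\begin{problem}\label{prob-cont}
Given rational matrices $A_1,\ldots,A_m$, decide whether the products $e^{A_{k_1}t_1}\cdots e^{A_{k_j}t_j}$, with $t_l\geq0$, form a bounded set.
\end{problem}}

\begin{theorem}\label{thm-cont}
There is an algorithm with the following properties.
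\begin{itemize}
\item[(a)] The set of inputs on which it answers ``YES'' belongs to $\PL$.
\item[(b)] It answers Problem~\ref{prob-cont} correctly if $\calA$ is tame, and also if $\tr A_k=0$ for all $k$.
Its answer ``NO'' is correct for every input.
\end{itemize}
Moreover, for $m=1$, Problem~\ref{prob-cont} is $\PL$-complete under logspace many-one reductions.
\end{theorem}

The class $\PL$ (probabilistic logarithmic space with unbounded error) is contained in $\mathsf{NC}^2$ \cite{BCP}.
Hence the answer can be computed \emph{deterministically} in time polynomial in $\bitsize(\calA)$, or in space $O(\log^2\bitsize(\calA))$, or by circuits of polynomial size and depth $O(\log^2\bitsize(\calA))$.
The algorithm does not check that $\calA$ is tame.

The discrete-time statement is analogous.

\probbox{\begin{problem}\label{prob-disc}
Given rational matrices $A_1,\ldots,A_m$, decide whether the products $A_{k_1}\cdots A_{k_j}$ form a bounded set.
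\end{problem}}

\begin{theorem}\label{thm-disc}
Theorem~\ref{thm-cont} holds for Problem~\ref{prob-disc}, with the condition $\tr A_k=0$ replaced by $|\det A_k|=1$.
\end{theorem}

Theorems 1 and 2 of \cite{BJ} are the polynomial-time consequences of these results for $m=1$.

\begin{proposition}[Folk]\label{pro-examples}
A family is tame in each of the following cases.
\begin{itemize}
\item[(i)] The modes are simultaneously triangularizable over $\C$; for instance, $m=1$, or the modes commute, or they generate a solvable Lie algebra.
\item[(ii)] Time is continuous, and the real Lie algebra generated by the modes is the semidirect sum of its radical and a compact semisimple subalgebra.
\item[(iii)] Time is discrete, and the modes have a common block triangular form whose diagonal blocks are scalar multiples of unitary matrices.
\end{itemize}
\end{proposition}

\begin{proof}See Appendix~\ref{app-examples}.\end{proof}

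\begin{corollary}\label{cor-group}
Deciding whether given invertible rational matrices generate a bounded group is in $\PL$.
\end{corollary}

\begin{proof}See Appendix~\ref{app-group}.\end{proof}

The strict inequality $\rho<1$ in Definition~\ref{def-tame} cannot be relaxed in discrete time.

\begin{proposition}\label{pro-undecidable}
Problem~\ref{prob-disc} is undecidable for block upper triangular families with two diagonal blocks, all of whose diagonal blocks are nonexpansive for the $\ell_1$ norm.
\end{proposition}

\begin{proof}See Appendix~\ref{app-undecidable}.\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminary results}\label{sec-prelim}

The class $\GapL$ consists of the functions $f(x)=\det M(x)$, where the integer matrix $M(x)$ is computable from $x$ in logarithmic space.
We use the following published facts.

\begin{proposition}[{from \cite{AO,AAM,Ogi}}]\label{pro-PL}\leavevmode
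\begin{itemize}
\item[(a)] A language is in $\PL$ if and only if it has the form $\{x:f(x)>0\}$ with $f\in\GapL$.
\item[(b)] For $f\in\GapL$, one can compute from $x$, in logarithmic space, a square matrix $M$ with entries in $\{-1,0,1\}$, standard basis vectors $u,v$, and $d\geq1$ in unary, such that $f(x)=v^\top M^du$.
\item[(c)] $\GapL$ is closed under subtraction, and under sums and products of polynomially many values.
If the entries of a matrix of polynomial size are a $\GapL$ function of $x$ and of their position, then its determinant is in $\GapL$.
\item[(d)] A language is in $\PL$ if it is decided by logspace-uniform circuits of polynomial size and constant depth with oracle gates for languages in $\PL$.
\end{itemize}
\end{proposition}

Our algorithm never writes its intermediate numbers in binary.
Call an array of polynomially many rational numbers, depending on $x$, \emph{implicit} if its entries have the form $f/g$, where $f$ and $g\neq0$ are $\GapL$ functions of $x$ and of the position in the array.
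The entries of the input matrices form an implicit array.

\begin{lemma}[Folk]\label{lem-implicit}
Each of the following operations, applied in parallel to polynomially many implicit arguments, gives an implicit array: sums and products of polynomially many numbers or matrices; division by a nonzero number; determinants and inverses; and the coefficients of $\det(sI+N)$ and $\adj(sI+N)$ as polynomials in $s$.
The sign of an entry of an implicit array is determined by two $\PL$ queries.
\end{lemma}

\begin{proof}See Appendix~\ref{app-implicit}.\end{proof}

All decisions of the algorithm are made by the following test.

\begin{definition}[Sign test]\label{def-test}
A real square matrix $N$ \emph{passes the sign test} if
\begin{itemize}
\item[(T1)] all coefficients of $\det(sI+N)$ are nonnegative, and
\item[(T2)] the rational function $s(sI+N)^{-1}$ has no pole at $s=0$.
\end{itemize}
\end{definition}

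Condition (T1) implies that $N$ has no negative real eigenvalue.
By the Jordan form, (T2) says that $\ker N^2=\ker N$.
In that case, the value $\Pi(N)$ of $s(sI+N)^{-1}$ at $s=0$ is the spectral projector of $N$ for the eigenvalue $0$, which is zero if $N$ is invertible.

Let $\mu$ be the order of vanishing of $\det(sI+N)$ at $0$, and write $[s^j]$ for the coefficient of $s^j$.
Then (T2) holds if and only if $[s^j]\adj(sI+N)=0$ for all $j<\mu-1$, and in that case
\begin{equation}\label{eq-Pi}
\Pi(N)=\frac{[s^{\mu-1}]\adj(sI+N)}{[s^{\mu}]\det(sI+N)}.
\end{equation}
Thus the outcome of the test, and $\mu$, depend only on the signs of the coefficients of $\det(sI+N)$ and $\adj(sI+N)$.

\begin{lemma}[Folk]\label{lem-pass}
Let $N$ be real.
If $\{e^{-Nt}:t\geq0\}$ or $\{(I-N)^j:j\in\Z_{\geq0}\}$ is bounded, then $N$ passes the sign test.
\end{lemma}

\begin{proof}
In both cases $\ker N^2=\ker N$, and all eigenvalues of $N$ have nonnegative real part.
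So $\det(sI+N)$ is a product of real linear and quadratic factors with nonnegative coefficients.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm-cont}}\label{sec-cont}

\subsection{The mean-square criterion}\label{ssec-criterion}

This subsection and the next apply to both time domains.
Assume that every mode is bounded, and let $T\subseteq[m]$ be nonempty.
Define the random matrix $\xi=\Phi_\kappa(\tau)$, where $\kappa$ is uniform in $T$.
In continuous time, $\tau$ is independent of $\kappa$ and exponentially distributed with mean $1$.
In discrete time, $\tau=1$.
Let $\Xi_j$ be a product of $j$ independent copies of $\xi$, with $\Xi_0=I$.

\begin{definition}
The set $T$ is \emph{bounded on average} if
\[
\sup_{0<z<1}\;(1-z)\sum_{j\geq0}z^j\,\E\|\Xi_j\|^2<\infty.
\]
\end{definition}

This property does not depend on the basis.
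Now suppose also that the family is tame, and fix a basis and norms as in Definition~\ref{def-tame}.
Since the modes are bounded, each of them is lossless or contracting on each block.
Define the \emph{lossless sets}
\[
S_p=\{k\in[m]:\text{mode $k$ is lossless on block $p$}\}.
\]

\begin{theorem}\label{thm-criterion}
A tame family with bounded modes is bounded if and only if every nonempty set $S_p\cap S_q$, with $p<q$, is bounded on average.
\end{theorem}

The resulting algorithm is given in Figure~\ref{fig-algo}.
We prove Theorem~\ref{thm-criterion} first, and then describe the three steps.

\begin{figure}
\hrule\vskip3pt
\noindent\textbf{Input:} $A_1,\ldots,A_m\in\Q^{n\times n}$.

\noindent\textbf{Output:} ``YES'' or ``NO''.

\noindent\emph{Algorithm:}

\noindent$\triangleright$ \textbf{Step 1:} Apply the sign test to the matrices $N_k$ in \eqref{eq-Nk}.
If one of them fails, \textbf{return} ``NO''.

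\noindent$\triangleright$ \textbf{Step 2:} Compute the sets $T_{\ell,h}$ in \eqref{eq-Tlh}.

\noindent$\triangleright$ \textbf{Step 3:} Apply the sign test to $I-L_T$, with $L_T$ as in \eqref{eq-LT}, for $T=[m]$ and for all nonempty sets $T=T_{\ell,h}\cap T_{\ell,h'}$.
\textbf{Return} ``YES'' if all pass, and ``NO'' otherwise.
\vskip3pt\hrule
\caption{Algorithm for Problem~\ref{prob-cont}. For Problem~\ref{prob-disc}, use \eqref{eq-disc} in place of \eqref{eq-Nk} and \eqref{eq-LT}.}
\label{fig-algo}
\end{figure}

\subsection{Proof of the criterion}\label{ssec-criterion-proof}

The matrices in this subsection may be complex, and all modes are bounded.
A subspace is \emph{$T$-invariant} if it is invariant under $\Phi_k(t)$ for all $k\in T$ and all $t$.
A subspace that is almost surely invariant under $\xi$ is $T$-invariant.
This follows by continuity in $t$ in continuous time, and by taking powers in discrete time.

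\begin{lemma}\label{lem-forms}
Let $T$ be bounded on average.
There are Hermitian matrices $P,Q\succeq0$ such that
\[
\E[\xi^*P\xi]=P,\qquad \E[\xi Q\xi^*]=Q.
\]
They are limits of convex combinations of the matrices $\E[\Xi_j^*\Xi_j]$ and $\E[\Xi_j\Xi_j^*]$, respectively.
The subspaces $\ker P$ and $\ran Q$ are $T$-invariant.
\end{lemma}

\begin{proof}
The matrices $P_z=(1-z)\sum_jz^j\,\E[\Xi_j^*\Xi_j]$ are bounded for $0<z<1$, and they satisfy
\[
z\,\E[\xi^*P_z\xi]=P_z-(1-z)I.
\]
Let $P$ be a limit point of $P_z$ as $z\to1$, and define $Q$ in the same way.
If $Px=0$, then $\E[(\xi x)^*P(\xi x)]=0$, so $P\xi x=0$ almost surely.
Likewise, $\ker Q$ is almost surely invariant under $\xi^*$, so $\ran Q=(\ker Q)^\perp$ is almost surely invariant under $\xi$.
\end{proof}

\begin{lemma}[Folk]\label{lem-split}
Suppose that $\E[\xi^*\xi]=I$ and $\E[\xi Q\xi^*]=Q$ for some $Q\succ0$.
Then the space is a direct sum of irreducible $T$-invariant subspaces.
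\end{lemma}

\begin{proof}
It suffices to show that $W^\perp$ is $T$-invariant whenever $W$ is.
Let $X$ be the orthogonal projector onto $W^\perp$, and let $Y=\E[\xi^*X\xi]$.
We have $0\preceq Y\preceq I$, and $Y$ vanishes on $W$, so $Y\preceq X$.
Moreover,
\[
\tr(QY)=\tr(\E[\xi Q\xi^*]X)=\tr(QX).
\]
Since $Q\succ0$, this forces $Y=X$.
Hence $\E[\xi^*(I-X)\xi]=I-X$.
As in the previous proof, $\ker(I-X)=W^\perp$ is then $T$-invariant.
\end{proof}

We say that $T$ is \emph{bounded on} a $T$-invariant subspace, or on a quotient of two such subspaces, if the maps induced on it by the words over $T$ form a bounded set.
This property passes to invariant subspaces, to quotients and to finite direct sums.

The next two lemmas form the inductive step.
We work in the basis of Definition~\ref{def-tame}, with $r\geq2$ blocks.
Let $V=\C^n$, let $V_1$ be spanned by the coordinates of block $1$, and let $V'$ be spanned by those of blocks $1,\ldots,r-1$.
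Both lemmas assume that
\begin{equation}\label{eq-IH}
\text{$[m]$ is bounded on $V'$ and on $V/V_1$.}
\end{equation}
Thus only the upper right block of $\Phi(w)$ can be unbounded.

\begin{lemma}\label{lem-average-to-worst}
Assume \eqref{eq-IH}, and let $T=S_1\cap S_r$.
If $T$ is nonempty and bounded on average, then $T$ is bounded on $V$.
\end{lemma}

\begin{proof}
Take $P$ and $Q$ from Lemma~\ref{lem-forms}, and put $K=\ker P$ and $U=\ran Q$.
The first and last diagonal blocks of $\Xi_j$ are isometries of fixed norms.
Their singular values are therefore at least some constant $\gamma>0$.
It follows that $x^*Px\geq\gamma^2\|x\|^2$ for $x\in V_1$, and that $y^*Qy\geq\gamma^2\|y\|^2$ for $y\in(V')^\perp$.
Hence
\begin{equation}\label{eq-transverse}
K\cap V_1=0,\qquad U+V'=V.
\end{equation}

We claim that $T$ is bounded on $M=U/(U\cap K)$.
Let $\pi:U\to M$ be the quotient map, and let $\hat\xi$ be the map induced by $\xi$ on $M$.
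The form $P$ induces an inner product on $M$, for which $\E[\hat\xi^*\hat\xi]=I$.
Regard $Q$ as a positive definite operator on $U$, and put $\hat Q=\pi Q\pi^*$.
Then $\hat Q\succ0$ because $\pi$ is onto, and $\E[\hat\xi\hat Q\hat\xi^*]=\hat Q$ because $\hat\xi\pi=\pi\xi$ on $U$.
By Lemma~\ref{lem-split}, $M$ is a direct sum of irreducible $T$-invariant subspaces.
By the Jordan--H\"older theorem, each of them is isomorphic to a subquotient of one of the diagonal blocks.
On a diagonal block, every word acts with norm at most $1$.
This proves the claim.

By \eqref{eq-transverse}, addition induces a map from $M\oplus V'$ onto $V/K$, and the natural map from $V$ to $(V/K)\oplus(V/V_1)$ is injective.
Both maps commute with the words over $T$.
By the claim and \eqref{eq-IH}, $T$ is bounded on $V/K$, and hence on $V$.
\end{proof}

\begin{lemma}\label{lem-corner}
Assume \eqref{eq-IH}.
If $S_1\cap S_r$ is bounded on $V$ (which is the case if it is empty), then the family is bounded.
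\end{lemma}

\begin{proof}
For $T\subseteq[m]$, let $o_T(w)$ be the total duration of the letters of $w$ whose mode is not in $T$.
We first show that
\begin{equation}\label{eq-gronwall}
\text{$T$ bounded on $V$}\ \Longrightarrow\ \sup_{o_T(w)\leq1}\|\Phi(w)\|<\infty.
\end{equation}
Use the norm $x\mapsto\sup_u\|\Phi(u)x\|$, where $u$ ranges over the words over $T$.
For this norm, $\Phi_k(t)$ is nonexpansive when $k\in T$.
For all other $k$, it has operator norm at most $\beta^t$, for some constant $\beta\geq1$.
So $\Phi(w)$ has operator norm at most $\beta^{o_T(w)}$, which gives \eqref{eq-gronwall}.

Let $a(w)$, $d(w)$ and $c(w)$ be the first diagonal block, the last diagonal block and the upper right block of $\Phi(w)$.
Measure them in the operator norms $|\cdot|$ induced by $|\cdot|_1$ and $|\cdot|_r$.
Then $|a(w)|\leq1$ and $|d(w)|\leq1$ for all $w$.
In the upper right block of $\Phi(u)\Phi(v)$, the terms other than $a(u)c(v)$ and $c(u)d(v)$ are bounded by \eqref{eq-IH}.
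So there is a constant $C$ such that, for all words $u$ and $v$,
\begin{equation}\label{eq-quasi}
|c(uv)|\leq|a(u)|\,|c(v)|+|c(u)|\,|d(v)|+C.
\end{equation}
Let $\rho<1$ be a rate that is valid for all contracting blocks.

\emph{Words over $S_1$.}
Let $T=S_1\cap S_r$.
By \eqref{eq-gronwall}, there is $C_1$ such that $|c(w)|\leq C_1$ whenever $o_T(w)\leq1$.
Let $w$ be a word over $S_1$ with $o_T(w)>1$.
After cutting one letter in two if necessary, we can write $w=uv$ with $o_T(v)=1$.
The modes in $S_1\setminus T$ are contracting on block $r$, so $|d(v)|\leq\rho$.
By \eqref{eq-quasi},
\[
|c(w)|\leq C_1+C+\rho\,|c(u)|.
\]
Induction on $\lceil o_T(w)\rceil$ gives $|c(w)|\leq(C_1+C)/(1-\rho)$.
Thus $S_1$ is bounded on $V$.

\emph{Arbitrary words.}
By \eqref{eq-gronwall} for $S_1$, there is $C_2$ such that $|c(w)|\leq C_2$ whenever $o_{S_1}(w)\leq1$.
If $o_{S_1}(w)>1$, write $w=uv$ with $o_{S_1}(u)=1$.
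Then $|a(u)|\leq\rho$, and \eqref{eq-quasi} gives
\[
|c(w)|\leq\rho\,|c(v)|+C_2+C.
\]
The same induction gives $|c(w)|\leq(C_2+C)/(1-\rho)$ for all $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-criterion}]
In a bounded family, every nonempty set of modes is bounded on average.

For the converse, let $\calA_{[p,q]}$ be the family of principal submatrices formed by blocks $p,\ldots,q$.
It is tame, with lossless sets $S_p,\ldots,S_q$, and its transition matrices are submatrices of those of $\calA$.
So $S_p\cap S_q$, if $p<q$ and the set is nonempty, is bounded on average for $\calA_{[p,q]}$ too.
We show by induction on $q-p$ that $\calA_{[p,q]}$ is bounded.
For $p=q$, all its transition matrices have norm at most $1$.
For $p<q$, the boundedness of $\calA_{[p,q-1]}$ and $\calA_{[p+1,q]}$ is condition \eqref{eq-IH} for $\calA_{[p,q]}$.
Lemmas~\ref{lem-average-to-worst} and~\ref{lem-corner} then apply.
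The case $p=1$, $q=r$ is the theorem.
\end{proof}

The volume-preserving case reduces to the tame case.

\begin{lemma}\label{lem-volume}
Suppose that all modes are bounded, that $|\det\Phi_k(t)|=1$ for all $k$ and $t$, and that $[m]$ is bounded on average.
Then the family is tame.
\end{lemma}

\begin{proof}See Appendix~\ref{app-volume}.\end{proof}

\subsection{Step 1: Testing each mode}\label{ssec-step1}

We now return to the rational basis and to continuous time.
Let
\begin{equation}\label{eq-Nk}
N_k=-(A_k\otimes I+I\otimes A_k).
\end{equation}

\begin{lemma}\label{lem-step1}
Mode $k$ is bounded if and only if $N_k$ passes the sign test.
\end{lemma}

\begin{proof}
We have $e^{-N_kt}=\Phi_k(t)\otimes\Phi_k(t)$, so Lemma~\ref{lem-pass} gives one direction.
Conversely, suppose that $N_k$ passes, and let $A_kv=\lambda v$ with $v\neq0$.
Then $v\otimes\bar v$ is an eigenvector of $N_k$ for $-2\operatorname{Re}\lambda$, so $\operatorname{Re}\lambda\leq0$ by (T1).
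If $\operatorname{Re}\lambda=0$ and $A_ky=\lambda y+v$ for some $y$, then $N_k(y\otimes\bar v)=-v\otimes\bar v$.
This vector is nonzero and lies in $\ker N_k$, contradicting (T2).
So the eigenvalues on the imaginary axis are semisimple, and the mode is bounded.
\end{proof}

\subsection{Step 2: Listing the lossless sets}\label{ssec-step2}

Assume from now on that all modes are bounded.
Call an eigenvalue of $A_k$ \emph{critical} if it lies on the imaginary axis.
Let $E_\lambda$ be the spectral projector of $A_k$ for the eigenvalue $\lambda$, and let
\[
Z_k=\sum_{\lambda\text{ critical}}E_\lambda.
\]
We first express $Z_k$ by rational operations.
Two eigenvalues $\lambda,\lambda'$ of $A_k$ satisfy $\lambda+\lambda'=0$ exactly when $\lambda$ is critical and $\lambda'=\bar\lambda$.
Therefore
\begin{equation}\label{eq-PiNk}
\Pi(N_k)=\sum_{\lambda\text{ critical}}E_\lambda\otimes E_{\bar\lambda}.
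\end{equation}
Let $G_k$ be the image of $\Pi(N_k)$ under the linear map $X\otimes Y\mapsto(\tr Y)X$.
Then $G_k=\sum_{\lambda\text{ critical}}(\tr E_{\bar\lambda})E_\lambda$, and each coefficient $\tr E_{\bar\lambda}$ is an integer in $[n]$.
Hence
\begin{equation}\label{eq-Zk}
Z_k=I-\prod_{j=1}^n\big(I-G_k/j\big).
\end{equation}

For each $\ell$ among the first $mn^2$ primes, and each integer $h$ with $0\leq h\leq m\ell$, define
\begin{align}
H_\ell&=\sum_{k=1}^m(2^{k-1}\bmod\ell)\,Z_k,\nonumber\\
F_{\ell,h}&=\prod_{0\leq j\leq m\ell,\ j\neq h}(H_\ell-jI),\nonumber\\
T_{\ell,h}&=\{k\in[m]:\tr(F_{\ell,h}Z_k)\neq0\}.\label{eq-Tlh}
\end{align}
There are polynomially many such sets, and they are defined whether or not the family is tame.

\begin{lemma}\label{lem-step2}
If the family is tame, then for at least one of these primes $\ell$, every lossless set $S_p$ is of the form $T_{\ell,h}$.
\end{lemma}

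\begin{proof}
Traces do not depend on the basis, so we may use the basis of Definition~\ref{def-tame}.
The matrix $Z_k$ is a polynomial in $A_k$, and hence is block upper triangular.
Its $p$th diagonal block is the projector for the critical eigenvalues of the $p$th diagonal block of $A_k$.
All these eigenvalues are critical for a lossless block, and none is for a contracting block.
So the $p$th diagonal block of $Z_k$ is $I$ if $k\in S_p$, and $0$ otherwise.

It follows that the $p$th diagonal block of $H_\ell$ is $h_pI$, where
\[
h_p=\sum_{k\in S_p}(2^{k-1}\bmod\ell)\in\{0,\ldots,m\ell\}.
\]
The $p$th diagonal block of $F_{\ell,h}$ is thus zero if $h_p\neq h$.
If $h_p=h$, it is a nonzero multiple of $I$, and the multiplier depends only on $\ell$ and $h$.
Hence $T_{\ell,h}$ is the union of the sets $S_p$ with $h_p=h$.

Let $\sigma_p=\sum_{k\in S_p}2^{k-1}<2^m$, so that $h_p\equiv\sigma_p\pmod\ell$.
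The product of the nonzero numbers $|\sigma_p-\sigma_q|$, $p<q$, is less than $2^{mn^2}$.
So one of the first $mn^2$ primes does not divide it.
For this prime, $h_p=h_q$ implies $S_p=S_q$, and therefore $T_{\ell,h_p}=S_p$ for all $p$.
\end{proof}

We do not need to know which prime works.
Testing additional sets is harmless, by part (a) of the next lemma.

\subsection{Step 3: Testing the second moments}\label{ssec-step3}

For nonempty $T\subseteq[m]$, let $L_T=\E[\xi\otimes\xi]$.
Since $\int_0^\infty e^{-t}e^{-N_kt}\,dt=(I+N_k)^{-1}$, this is the rational matrix
\begin{equation}\label{eq-LT}
L_T=\frac1{|T|}\sum_{k\in T}(I+N_k)^{-1}.
\end{equation}

\begin{lemma}\label{lem-step3}
(a) If the family is bounded, then $I-L_T$ passes the sign test.
(b) If $I-L_T$ passes the sign test, then $T$ is bounded on average.
\end{lemma}

\begin{proof}
By independence, $L_T^j=\E[\Xi_j\otimes\Xi_j]$.
So (a) follows from Lemma~\ref{lem-pass}.

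For (b), let $\iota=\sum_ie_i\otimes e_i$.
Then $\iota^\top L_T^j\iota=\E\tr(\Xi_j\Xi_j^\top)\geq\E\|\Xi_j\|^2$.
The power series $\sum_jz^j\iota^\top L_T^j\iota$ has nonnegative coefficients.
Near $0$ it equals the rational function $\phi(z)=\iota^\top(I-zL_T)^{-1}\iota$.
With $z=1/(1+s)$ and $N=I-L_T$, we have
\[
(1-z)\phi(z)=\iota^\top s(sI+N)^{-1}\iota.
\]
By (T1) and (T2), the right-hand side has no pole for $s\geq0$.
So $(1-z)\phi(z)$ has no pole in $[0,1]$, and is bounded there.
By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence $R$ is singular at $z=R$.
Our series therefore converges to $\phi$ on $[0,1)$, which proves (b).
\end{proof}

\subsection{Correctness and complexity}\label{ssec-complexity}

\begin{proof}[Proof of Theorem~\ref{thm-cont}(b)]
A bounded family passes Step~1 by Lemma~\ref{lem-step1}, and Step~3 by Lemma~\ref{lem-step3}(a).
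So the answer ``NO'' is always correct.

Suppose that the answer is ``YES''.
Then all modes are bounded, and all sets tested in Step~3 are bounded on average, by Lemma~\ref{lem-step3}(b).
If the family is tame, these sets include all nonempty sets $S_p\cap S_q$, by Lemma~\ref{lem-step2}.
So the family is bounded, by Theorem~\ref{thm-criterion}.
If $\tr A_k=0$ for all $k$, then $\det\Phi_k(t)=1$.
Since $[m]$ was tested, the family is tame by Lemma~\ref{lem-volume}, and the previous case applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-cont}(a)]
We organize the algorithm in three rounds of parallel sign queries, using Lemma~\ref{lem-implicit} in each round.

In the first round, we query the signs of the coefficients of $\det(sI+N_k)$ and $\adj(sI+N_k)$ for all $k$.
This settles Step~1 and gives the order of vanishing $\mu_k$ of $\det(sI+N_k)$ at $0$.
If Step~1 fails, the answers of the later rounds are ignored.

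In the second round, we append $\mu_1,\ldots,\mu_m$ to the input.
By \eqref{eq-Pi}, \eqref{eq-Zk} and \eqref{eq-Tlh}, the numbers $\tr(F_{\ell,h}Z_k)$ are obtained from this extended input by a constant number of layers of the operations in Lemma~\ref{lem-implicit}.
They are thus implicit, and their signs give the sets $T_{\ell,h}$.

In the third round, for each set $T$ of Step~3, we append its $m$ membership bits to the input.
The matrix $L_T$ is then implicit, and we query the signs needed to test $I-L_T$.

Each round makes polynomially many queries.
The work between rounds is done in logarithmic space, so each bit that it produces is itself a $\PL$ query.
Proposition~\ref{pro-PL}(d) concludes the proof.
\end{proof}

\subsection{The lower bound}\label{ssec-hard}

For $m=1$ the family is tame, so Problem~\ref{prob-cont} is in $\PL$.
The next lemma completes the proof of Theorem~\ref{thm-cont}.

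\begin{lemma}\label{lem-hard}
For every language in $\PL$, there is a logspace map from inputs $x$ to rational matrices $B$ such that the following are equivalent: $x$ is in the language; $\sup_{t\geq0}\|e^{(B-I)t}\|<\infty$; $\sup_{j\geq0}\|B^j\|<\infty$.
\end{lemma}

\begin{proof}See Appendix~\ref{app-hard}.\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm-disc}}\label{sec-disc}

We use the algorithm of Figure~\ref{fig-algo} with
\begin{equation}\label{eq-disc}
N_k=I-A_k\otimes A_k,\qquad L_T=\frac1{|T|}\sum_{k\in T}A_k\otimes A_k,
\end{equation}
and we call an eigenvalue \emph{critical} if it lies on the unit circle.
Theorem~\ref{thm-criterion} and Lemma~\ref{lem-volume} cover both time domains.
It remains to check the three steps.

\emph{Step 1.}
If mode $k$ is bounded, then so are the powers of $I-N_k=A_k\otimes A_k$, and $N_k$ passes by Lemma~\ref{lem-pass}.
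Conversely, suppose that $N_k$ passes, and let $A_kv=\lambda v$ with $v\neq0$.
Then $v\otimes\bar v$ is an eigenvector of $N_k$ for $1-|\lambda|^2$, so $|\lambda|\leq1$ by (T1).
If $|\lambda|=1$ and $A_ky=\lambda y+v$, then $N_k(y\otimes\bar v)=-\bar\lambda\,v\otimes\bar v$, contradicting (T2).
So Lemma~\ref{lem-step1} holds.

\emph{Step 2.}
Two eigenvalues $\lambda,\lambda'$ in the closed unit disc satisfy $\lambda\lambda'=1$ exactly when $\lambda$ is critical and $\lambda'=\bar\lambda$.
So \eqref{eq-PiNk} holds, and hence so does \eqref{eq-Zk}.
Again, all eigenvalues of a lossless block are critical and none of a contracting block is.
The proof of Lemma~\ref{lem-step2} is therefore unchanged.

\emph{Step 3.}
Since $\xi$ is uniform among the modes in $T$, we have $L_T=\E[\xi\otimes\xi]$.
This is the only property of $L_T$ used in Lemma~\ref{lem-step3}.

The arguments of Subsection~\ref{ssec-complexity} now apply, with $|\det A_k|=1$ giving the hypothesis on determinants in Lemma~\ref{lem-volume}.
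The lower bound is Lemma~\ref{lem-hard}.\hfill$\square$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

Boundedness of rational LTI systems is $\PL$-complete, and the problem stays in $\PL$ for switched systems that are tame or preserve volume.
The tame systems include the Lie-algebraic classes for which exponential stability is classically decided mode by mode.
For boundedness, one must also look at the sets of modes that are lossless on two blocks at once, and second moments suffice to test them.

We have not tried to optimize the sequential running time, and the algorithm works with matrices of order $n^2$.
It would be useful to have a version that is efficient in practice and that returns an explicit bound on the trajectories.
Another question is whether the criterion extends to switching constrained by an automaton.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
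%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

\subsection{Proof of Proposition~\ref{pro-examples}}\label{app-examples}

It suffices to find a block triangular form and Euclidean norms such that $|\Phi_k^{(p)}(t)x|_p=\rho_{pk}^t|x|_p$ for some numbers $\rho_{pk}\geq0$.
The cases $\rho_{pk}=1$, $\rho_{pk}<1$ and $\rho_{pk}>1$ then give the three alternatives of Definition~\ref{def-tame}.
This is immediate in case (iii), and in case (i) with blocks of size one.
The examples in (i) are triangularizable by Lie's theorem.

In case (ii), take a composition series of $\C^n$ for the Lie algebra.
On each irreducible factor, the radical acts by scalars \cite[Proposition~9.17]{FH}.
The compact semisimple subalgebra acts by skew-Hermitian matrices for some inner product, by Weyl's unitary trick.
So each diagonal block of $A_k$ is a skew-Hermitian matrix plus $\alpha I$ for some $\alpha\in\C$, and we can take $\rho_{pk}=e^{\operatorname{Re}\alpha}$.\hfill$\square$

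\subsection{Proof of Corollary~\ref{cor-group}}\label{app-group}

If the group is bounded, then $|\det A_k|=1$ for all $k$, and this condition can be tested in $\PL$.
Suppose that it holds and that the semigroup generated by the $A_k$ is bounded.
The closure of the semigroup is then a compact subsemigroup of $GL_n(\R)$, and hence a group.
So, under this condition, the group is bounded if and only if the semigroup is.
Apply Theorem~\ref{thm-disc}.\hfill$\square$

\subsection{Proof of Proposition~\ref{pro-undecidable}}\label{app-undecidable}

We use a restart letter, as in \cite{BT}.
A probabilistic automaton consists of rational column-stochastic matrices $M_a$, an initial distribution $u$, and a $0/1$ vector $y$.
It assigns to a finite string $x$ the probability $p(x)=y^\top M_xu$, where $M_x$ is the corresponding product.
It is undecidable whether $\lambda:=\sup_xp(x)$ equals $1$ \cite{GO}.
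Consider the modes
\[
A_a=\begin{bmatrix}1&0\\0&M_a\end{bmatrix},\qquad
A_\#=\begin{bmatrix}1&y^\top\\0&uy^\top\end{bmatrix}.
\]
Their diagonal blocks are nonexpansive for the $\ell_1$ norm, and they fix the first basis vector.

Start from any other basis vector.
The first use of $A_\#$ adds at most $1$ to the first coordinate, and leaves a multiple $\alpha u$, with $0\leq\alpha\leq1$, in the second block.
Each later use of $A_\#$, after a string $x$, adds $\alpha p(x)$ and replaces $\alpha$ by $\alpha p(x)$.
If $\lambda<1$, the first coordinate never exceeds $1/(1-\lambda)$, so the family is bounded.
If $\lambda=1$, start from $(0,u)$ and repeat $j$ times the string $x$ followed by $\#$.
The first coordinate becomes $p(x)+\cdots+p(x)^j$, which can be made arbitrarily large.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem-implicit}}\label{app-implicit}

The product of all denominators is a common denominator in $\GapL$.
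So the claims on sums and products of numbers, on sums of matrices, on division and on determinants follow from Proposition~\ref{pro-PL}(c).
Inverses are obtained by Cramer's rule.
A product $X_1\cdots X_j$ is the upper right block of the inverse of the block bidiagonal matrix with identities on the diagonal and $-X_1,\ldots,-X_j$ above it.
If $N$ has order $d$, the coefficients of $\det(sI+N)$ and $\adj(sI+N)$ are obtained by evaluating determinants at $s=0,\ldots,d$ and solving a Vandermonde system.
Finally, the sign of $f/g$ is determined by the queries $fg>0$ and $-fg>0$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem-volume}}\label{app-volume}

The eigenvalues of $\Phi_k(t)$ have modulus at most $1$, and their product has modulus $1$.
So they all have modulus $1$.
Put the family in a block upper triangular form with irreducible diagonal blocks, and restrict attention to one block, of size $d$.
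On this block, $[m]$ is bounded on average and every transition matrix $X$ has $|\det X|=1$.
By the inequality of arithmetic and geometric means, $\tr(X^*X)\geq d$, with equality only if $X$ is unitary.

The matrix $P$ of Lemma~\ref{lem-forms} for this block therefore has trace at least $d$, and is nonzero.
Its kernel is invariant, so $P\succ0$ by irreducibility.
In a basis in which $P=I$, we get $\E\tr(\xi^*\xi)=d$, so $\xi$ is almost surely unitary.
By continuity, or by taking powers, every $\Phi_k(t)$ is unitary on this block.
Thus every mode is lossless on every block.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem-hard}}\label{app-hard}

Write the language as $\{x:f_0(x)>0\}=\{x:f(x)\leq0\}$, with $f=1-f_0\in\GapL$.
Fix $x$, and write $f=v^\top M^du$ as in Proposition~\ref{pro-PL}(b), with $M$ of order $D$.
Then $|f|\leq D^d$.
Let $J$ be the shift matrix of order $d+1$, with $Je_j=e_{j+1}$ for $j\leq d$ and $Je_{d+1}=0$.
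Put $X=J\otimes M$, $\hat u=e_1\otimes u$ and $\hat v=e_{d+1}\otimes v$.
The matrix $X$ is nilpotent, and $\hat v^\top X^j\hat u$ equals $f$ for $j=d$ and $0$ for all other $j$.
Define
\[
B=\begin{bmatrix}1&\epsilon\hat v^\top\\\hat u&X\end{bmatrix},\qquad
\epsilon=2^{-d-3-d\lceil\log_2D\rceil}.
\]
This matrix can be written in logarithmic space.

We have $\hat v^\top(zI-X)^{-1}\hat u=fz^{-d-1}$.
By the Schur complement formula, $\det(zI-B)$ is a power of $z$ times
\[
g(z)=z^{d+1}(z-1)-\epsilon f.
\]
On the circle $|z|=1/2$, we have $|z^{d+1}(z-1)|\geq2^{-d-2}>|\epsilon f|$.
By Rouch\'e's theorem, $g$ has $d+1$ roots in $|z|<1/2$.
Since $g(1/2)<0$, the remaining root is a simple real root $\lambda>1/2$.
Moreover, $\lambda\leq1$ if and only if $g(1)=-\epsilon f\geq0$.
All other eigenvalues of $B$ lie in $|z|<1/2$.
Hence each of $B^j$ and $e^{(B-I)t}$ is bounded exactly when $f\leq0$.\hfill$\square$

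\end{document}
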